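# The exact small-noise cost of control on a manifold of indistinguishable equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control-affine plant with bounded inputs is to be held at a point of a manifold of equilibria that all give the same output. White noise of amplitude $\nu$ enters the dynamics and the sensor. Under stabilizability and nondegeneracy assumptions on the linearization, and over long horizons at most polynomial in $1/\nu$, we show that the least mean cost over *all* causal output feedbacks, divided by $\nu^{4/3}$, converges to the value of a deterministic periodic control problem for a Riccati equation. When finite, this value is approached by open-loop excitation, demodulation and linear feedback. Stationary excitation solves the limit problem if the dimension of the manifold is one or equals the number of inputs, but not in general. For a single-input symmetric two-level actuator, an explicit inequality decides whether the PWM ripple is all the excitation that is needed.

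## I. Introduction

Many plants must be operated where a whole family of equilibria produces the same measurement. Sensorless motors at standstill are the classical case, and active sensing gives others [3]. Signal injection shakes such a plant and reads the hidden state in the response. Combes *et al.* [2] described the information so obtained as a virtual measurement. Surroop, Combes, Martin and Rouchon [1] showed that the ripple of a pulse width modulator (PWM) supplies it with no added probe.

These results do not say how good the method is. With a noisy sensor, a weak ripple gives a poor estimate, while a strong ripple is itself a regulation error. A controller that probes adaptively, or propagates the full conditional density, might do much better. This is a dual control problem in the sense of Feldbaum [4], and we solve it to leading order for small noise.

The plant is

$$dx=\big(f(x)+g(x)u\big)dt+\nu\sigma(x)\circ dW,\qquad dy=h(x)\,dt+\nu\,dV,\tag{1}$$

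where $W,V$ are independent standard Brownian motions, $u\in\mathbb R^m$, and $x=(\theta,z)\in\mathbb R^k\times\mathbb R^n$ with $k\ge1$. The indistinguishable equilibria form the manifold $z=0$. Section II gives the assumptions and attaches to (1) a deterministic problem with value $\Gamma$. Section III shows that no law has a cost asymptotically below $\Gamma\nu^{4/3}$, and Section IV builds laws approaching this bound. Section V studies when the excitation can be stationary and when PWM alone provides it. Section VI treats the example of [1].

Stabilization at unobservable targets has been studied without noise, for instance in [5], [6]. For linear dynamics with bilinear observations, [7] shows that the separation principle fails, and [8] proves gaps between certainty-equivalent and optimal control. Sharp exploration constants are known for some problems with a constant unknown parameter [9]. Here the hidden state diffuses, the input acts on it, and the exact filter is in general infinite-dimensional.

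Several ideas are borrowed. For linear Gaussian plants, the choice of measurements reduces to the control of a Riccati equation [10], and periodic schedules are nearly optimal [11]. The description of excitation by a convex set of information matrices comes from input design [12]. Lemma 2 uses Tartar's compensated compactness argument [13]. The main new step is that the nonlinear plant, under *any* competitive law, is close in total variation to a conditionally Gaussian one.

The following conventions are in force throughout.

- $a:=\nu^{2/3}$, so that $\nu^2=a^3$. The slow time is $\tau=at$, and $\Lambda:=a^{-1/20}$.
- $\|\cdot\|$ is the $L^2$ norm in time, and $\langle\cdot\rangle$ is the mean of a periodic function.
- $O_P$ and $o_P$ are orders in probability as $\nu\to0$, and $\lesssim$ hides a constant independent of $\nu$.
- *Comparison* is the standard fact that a solution of a matrix Riccati equation stays above a subsolution, or below a supersolution, if it starts so.

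## II. Excitation and information

The maps $f,g,h,\sigma$ are bounded, with bounded derivatives up to order three. Only their germs at $0$ enter the results, so polynomial examples are understood to be cut off. A *law* is a Borel nonanticipative functional $u(t,y)$ with values in a fixed compact neighborhood $\mathcal U$ of $0$. The closed loop is understood in the weak sense. Starting from $x(0)=0$, the cost is

$$\mathcal J_\nu(u):=\frac1{T_\nu}\,\mathbb E\int_0^{T_\nu}\big(\phi(x)+u^TRu\big)dt,\qquad aT_\nu\to\infty,\quad T_\nu\le\nu^{-N_0},$$

with $N_0$ fixed and $R\succeq0$. The function $\phi$ is continuous and bounded, has a positive lower bound outside each neighborhood of $0$, and satisfies $\phi(x)=x^TQx+o(|x|^2)$ with $Q\succ0$. Put $|u|_R^2:=u^TRu$ and $\ell(x,u):=x^TQx+|u|_R^2$. Let $Q_\theta$ be the $\theta\theta$ block of $Q$.

We assume:

- **(H1)** $f(\theta,0)=0$ and $h(\theta,0)=0$ for small $\theta$.
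- **(H2)** $(A,B)$ is stabilizable, $(A_z,C)$ is detectable and $(A,\sigma_0)$ is controllable, where
$$A:=Df(0)=\begin{pmatrix}0&A_\theta\\0&A_z\end{pmatrix},\quad B:=g(0),\quad C:=D_zh(0),\quad\sigma_0:=\sigma(0)=\begin{pmatrix}\sigma_\theta\\ \sigma_z\end{pmatrix}.$$
- **(H3)** Either $R\succ0$, or $g$ is constant near $0$ and $B$ is injective.

Fix $D$ such that $A-BD$ is Hurwitz. Let $S\succ0$ be the stabilizing solution of

$$A_zS+SA_z^T+\sigma_z\sigma_z^T-SC^TCS=0.$$

With $L:=SC^T$, the matrix $A_L:=A_z-LC$ is Hurwitz. Since $A_zS+\sigma_z\sigma_z^T=-SA_L^T$ is invertible, we can replace $\theta$ by $\theta-\gamma z$, for a unique matrix $\gamma$, so that

$$A_\theta S+\sigma_\theta\sigma_z^T=0.\tag{2}$$

We use these coordinates from now on. Then $\Sigma:=\sigma_\theta\sigma_\theta^T$ is positive definite. Indeed $p^T\sigma_\theta=0$ gives $p^TA_\theta=0$ by (2), and controllability forces $p=0$.

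Define the matrices $H[Z]:=\partial_\theta(D_zh\,Z)(0)$ and $F[Z,U]:=\partial_\theta(D_zf\,Z+gU)(0)$, the latter with row blocks $F_\theta,F_z$. A signal $(Z,U)$ generates

$$\dot\Xi=A_L\Xi+F_z[Z,U]-LH[Z],\qquad\Phi=C\Xi+H[Z],\qquad\alpha=A_\theta\Xi+F_\theta[Z,U].\tag{3}$$

The matrix $\Phi$ will describe how an error on $\theta$ shows in the output, and $\alpha$ how the excitation deforms this error.

Consider the linearized plant

$$\dot X=AX+BU,\qquad X=(\Theta,Z).\tag{4}$$

Let $\mathcal E$ be the $m$-dimensional space of its equilibria $v=(X,U)$, and let $\Xi_v,\Phi_v,\alpha_v$ be the corresponding steady values in (3). A *tone* is a real sinusoidal solution of (3)–(4) with frequency $\omega>0$. Its cost is $c=\langle\ell\rangle$ and its information is $I=\langle\Phi^T\Phi\rangle$. Let $\mathcal K$ be the closed convex cone generated by these pairs $(c,I)$.

By (H3), $\operatorname{tr}I\lesssim c$ on $\mathcal K$. By (H2), $[i\omega-A,\ B]$ has constant rank, so tones can be continued in $\omega$, down to $\omega=0$. Hence sums of tones with distinct frequencies give a dense subset of $\mathcal K$, and

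$$\big(\ell(v),\Phi_v^T\Phi_v\big)\in\mathcal K\qquad\text{for all }v\in\mathcal E.\tag{5}$$

**Definition 1.** A *policy* is a piecewise constant map $\tau\mapsto(v,c,I)\in\mathcal E\times\mathcal K$. It drives the equation

$$\frac{dP}{d\tau}=\alpha_vP+P\alpha_v^T+\Sigma-P\,\mathcal I\,P,\qquad\mathcal I:=\Phi_v^T\Phi_v+I.\tag{6}$$

We set

$$\Gamma:=\inf\big\langle\ell(v)+c+\operatorname{tr}Q_\theta P\big\rangle,$$

where the infimum is over periodic policies and solutions $P\succ0$ of the same period, and $\inf\emptyset=\infty$.

Both halves of the proof use the observer

$$d\hat x=\big(f(\hat x)+g(\hat x)u\big)dt+\begin{pmatrix}L_\theta(t)\\L\end{pmatrix}d\iota,\qquad d\iota:=dy-h(\hat x)dt,\qquad\hat x(0)=x(0).\tag{7}$$

Let a signal $(Z,U)$ drive (3) from $\Xi(0)=0$. Put $(\tilde\theta,\tilde z):=x-\hat x$ and $\zeta:=\tilde z-\Xi\tilde\theta$. Then

$$\begin{aligned}
d\iota&=(\Phi\tilde\theta+C\zeta+r_1)dt+\nu\,dV,\\
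d\tilde\theta&=(\alpha\tilde\theta+A_\theta\zeta+r_2)dt+\nu\sigma_\theta(x)dW-L_\theta\,d\iota,\\
d\zeta&=(A_L\zeta+r_3)dt+\nu\big(\sigma_z(x)dW-L\,dV\big)-\Xi\,d\tilde\theta.
\end{aligned}\tag{8}$$

As long as $\rho:=|x|+|\hat x|$ is small, the remainders satisfy

$$|r_i|\lesssim(\rho+|u|_R)|\tilde z|+\Big(\rho\,(|\hat z|+|u|_R)+|\hat z-Z|+|u-U|_R\Big)|\tilde\theta|+\nu^2.\tag{9}$$

To see this, pass from $x$ to $\hat x$ through $(\theta,\hat z)$. By (H1), $\partial_\theta h(\cdot,\hat z)=H[\hat z]+O(\rho|\hat z|)$, and likewise for $f$. The terms in $g$ are handled by (H3), and $\nu^2$ accounts for the Itô correction.

## III. Averaging and optimal injection

### A. Main result

**Theorem 1.** *In the setting of Section II, under (H1)–(H3),*

$$\lim_{\nu\to0}\ \nu^{-4/3}\inf_u\mathcal J_\nu(u)=\Gamma\in(0,\infty].$$

*If $\Gamma<\infty$, it is approached arbitrarily closely by saturated laws $u=u^\circ-D(\hat x-x^\circ)$. Here $\hat x$ is given by (7), and $x^\circ,u^\circ,L_\theta$ are deterministic functions of time.*

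Thus a separation principle holds at leading order. The excitation can be planned offline, and adapting it to the data gains nothing. Any stabilizing gain $D$ will do. Both the excitation and the estimation error have size $\nu^{2/3}$.

**Remark 1.** Let $G_\theta$ be the transfer matrix of the linearization at $(\theta,0)$. For a tone with complex input amplitude $U$, at all but finitely many frequencies, (3) gives

$$\Phi\,p=\big(\mathrm{Id}+C(i\omega-A_z)^{-1}L\big)^{-1}\,(p\cdot\partial_\theta)G_\theta(i\omega)\big|_{\theta=0}\,U .$$

So if $\theta\mapsto G_\theta$ has injective derivative at $0$, then $\mathcal K$ contains a pair with $I\succ0$, and $\Gamma<\infty$. The virtual measurement $h'g$ of [1], [2] is the coefficient of $1/(i\omega)$ in $G_\theta$ at high frequency.

### B. Proof of the lower bound

For an integer $K\ge1$, let $\Gamma_K<\infty$ be the infimum over policies of $\int_0^K(\ell(v)+c+\operatorname{tr}Q_\theta P)\,d\tau$, with $P(0)=0$.

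Cut $[0,T_\nu]$ into windows of length $T:=(K+1)/a$. Condition on the whole past, state included, at the start of a window. What remains is (1) with a deterministic initial state and some law. By Lemma 1, each window costs at least $a(\Gamma_K-o(1))$. Therefore

$$\liminf_{\nu\to0}a^{-2}\inf_u\mathcal J_\nu(u)\ge\frac{\Gamma_K}{K+1}.$$

Letting $K\to\infty$ and using Lemma 3 gives the lower bound.

**Lemma 1.** *Uniformly over initial states and laws,*

$$\mathbb E\int_0^T\big(\phi(x)+|u|_R^2\big)dt\ge a\big(\Gamma_K-o(1)\big).$$

*Proof.* It suffices to consider a sequence $\nu\to0$ of initial states and laws with expected cost $O(a)$. Fix $\lambda\in(0,1)$ and put $\delta:=a^{1/4}$.

The drift of $x$ is bounded, and its martingale part is $O_P(a)$ uniformly on the window. A visit to $|x|\ge\delta/2$ would therefore cost at least a multiple of $\delta^3$, which is much larger than $a$. Hence $\sup|x|<\delta/2$ with probability tending to one, and $\|x\|^2+\|u\|_R^2=O_P(a)$.

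*Step 1: localization.* Run (7) with $L_\theta=0$, and drive (3) by $(Z,U)=(\hat z,u)$. Let $t_*$ be the first time at which

$$t=T,\quad\text{or}\quad|\hat x|=\delta,\quad\text{or}\quad\int_0^t(|\hat z|^2+|u|_R^2)=Ma,\quad\text{or}\quad\int_0^t|\hat\theta|^2=M'a,$$

with constants $M,M'$ chosen below. This is a stopping time of $y$. On $[0,t_*]$,

$$\sup|\Xi|\lesssim\delta,\qquad\|\Xi\|+\|\Phi\|+\|\alpha\|\lesssim\sqrt a,\qquad\int|\alpha|\,dt\lesssim1,\tag{10}$$

with constants independent of $M'$.

Stop provisionally also when $|\tilde\theta|=a\Lambda$ or $|\zeta|=\nu\Lambda$. Until then $\rho\lesssim\delta$ and $\|\rho\|\lesssim\Lambda\sqrt a$, so (9) yields

$$\|r_i\|\lesssim\nu\Lambda^2\sqrt a+\delta\Lambda a^{3/2}+\nu^2\sqrt T=o(\nu).$$

Call a semimartingale *negligible* if its drift has $L^2$ norm $o(\nu)$ and its quadratic variation is $o(\nu^2)$. The terms $r_i\,dt$, $\nu(\sigma(x)-\sigma_0)dW$ and $\Xi\,d\tilde\theta$ are negligible. A negligible process is uniformly $o_P(a)$, by the Cauchy–Schwarz and Doob inequalities. The response of a Hurwitz system to its differential is $o_P(\nu)$, both uniformly and in $L^2$.

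By (8), $\zeta$ is therefore $\nu$ times an Ornstein–Uhlenbeck process, plus $o_P(\nu)$. Thus $\sup|\zeta|=O_P(\nu\sqrt{\log(1/a)})$. Next, $\tilde\theta-A_\theta A_L^{-1}\zeta-\int\alpha\tilde\theta\,dt$ is $\nu$ times a fixed linear function of $(W,V)$, plus a negligible term. Gronwall's lemma and (10) give

$$\sup|\tilde\theta|\lesssim\nu\sup_{[0,T]}(|W|+|V|)+o_P(a)=O_P(a),$$

with a constant independent of $M'$.

The provisional stop thus occurs with vanishing probability. Moreover $\|\tilde z\|^2=o_P(a)$ and $\|\tilde\theta\|^2=O_P(a)$. In view of the bounds on $x$ and $u$, we can choose $M$, and then $M'$, so that

$$\liminf\mathbb P(t_*=T)\ge\lambda.$$

*Step 2: change of measure.* Choose $N$ such that $A_z-\sigma_zN$ is Hurwitz. On $[0,t_*]$ define $\vartheta,\xi,W',V'$, all starting from zero, by

$$\begin{aligned}
d\vartheta&=(\alpha\vartheta+A_\theta\xi)dt+\nu\sigma_\theta\,dW',&\nu\,dW'&=\nu\,dW+N(\zeta-\xi)dt,\\
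d\xi&=A_L\xi\,dt+\nu(\sigma_z\,dW'-L\,dV'),\qquad&\nu\,dV'&=d\iota-(\Phi\vartheta+C\xi)dt.
\end{aligned}\tag{11}$$

After $t_*$, let $W',V'$ have the increments of $W,V$. Up to negligible terms, $\Delta_0:=\tilde\theta-\vartheta$ and $\Delta:=\zeta-\xi$ satisfy

$$d\Delta_0=\big(\alpha\Delta_0+(A_\theta-\sigma_\theta N)\Delta\big)dt,\qquad d\Delta=\big((A_z-\sigma_zN)\Delta+L\Phi\Delta_0\big)dt.$$

With $\varphi(t):=\sup_{[0,t]}|\Delta_0|^2$, it follows that

$$\varphi(t)\lesssim T\int_0^t|\Delta|^2+o_P(a^2),\qquad\int_0^t|\Delta|^2\lesssim\int_0^t|\Phi|^2\varphi+o_P(\nu^2).$$

Now $T\|\Phi\|^2\lesssim1$ and $T\nu^2\lesssim a^2$. Gronwall's lemma gives

$$\sup|\Delta_0|=o_P(a),\qquad\|\Delta\|+\|\Phi\Delta_0\|=o_P(\nu).\tag{12}$$

The drift of $(W',V')$ on $[0,t_*]$ is $\nu^{-1}(N\Delta,\ \Phi\Delta_0+C\Delta+r_1)$. For fixed $\nu$, it grows at most linearly in the running supremum of $|W|+|V|+|\int\sigma(x)dW|$, which has Gaussian tails. Novikov's condition therefore holds on short subintervals. Girsanov's theorem gives an equivalent probability $\mathbb Q$ under which $(W',V')$ is a Brownian motion.

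By (12), the $L^2$ norm of the drift tends to zero in probability. So $d\mathbb Q/d\mathbb P\to1$ in probability, and hence in $L^1$. The total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero.

*Step 3: filtering.* We use the following form of [14, Theorems 12.6 and 12.7]. Let a signal and an observation solve equations affine in the signal, with bounded coefficients that are nonanticipative functionals of the observation. Assume constant noise matrices, nondegenerate observation noise and a deterministic initial state. Then the conditional law of the signal is Gaussian, and its covariance solves the Kalman–Bucy Riccati equation with those coefficients.

Under $\mathbb Q$ this applies to the signal $(\vartheta,\xi)$ and the observation $dy=(h(\hat x)+\Phi\vartheta+C\xi)dt+\nu\,dV'$. We continue this model after $t_*$ with $\alpha$, $\Phi$ and $h(\hat x)$ set to zero. The conditional covariance is $\nu^2\Pi$, where $\Pi(0)=0$ and

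$$\dot\Pi=\mathbf A\Pi+\Pi\mathbf A^T+\sigma_0\sigma_0^T-\Pi\mathbf C^T\mathbf C\Pi,\qquad\mathbf A=\begin{pmatrix}\alpha&A_\theta\\L\Phi&A_z\end{pmatrix},\quad\mathbf C=(\Phi\ \ C).\tag{13}$$

By (2), $\operatorname{diag}(\mathsf P,S)$ solves (13) whenever

$$\dot{\mathsf P}=\alpha\mathsf P+\mathsf P\alpha^T+\Sigma-\mathsf P\Phi^T\Phi\,\mathsf P.\tag{14}$$

Its multiple $\lambda\operatorname{diag}(\mathsf P,S)$ is then a subsolution.

Suppose first that $\alpha=\Phi=0$. Then $\Pi(t)$ is nondecreasing, and positive definite for $t>0$. Also $\Pi_{zz}\to S$, and $\Pi_{\theta z}\to0$ by (2). Taking a Schur complement, we find a fixed $t_1$ with $\Pi(t_1)\succ\lambda\operatorname{diag}(0,S)$. By (10), this inequality persists for the actual coefficients when $\nu$ is small. Comparison gives

$$\Pi_{\theta\theta}(t)\succeq\lambda\mathsf P(t)\quad\text{for }t\ge t_1,\qquad\text{where }\mathsf P(t_1)=0.\tag{15}$$

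Let $Y:=\int_0^{t_*}\ell(\hat x+(\vartheta,0),u)\,dt$. By Step 1 and (12), the true cost is at least $Y-o_P(a)$. Under $\mathbb Q$, $\xi$ is $\nu$ times an Ornstein–Uhlenbeck process, and

$$\vartheta-A_\theta A_L^{-1}\xi-\int\alpha\vartheta\,dt\tag{16}$$

is $\nu$ times a linear function of $(W',V')$. Hence $\mathbb E_{\mathbb Q}\sup|\vartheta|^4\lesssim a^4$, and $Y/a$ is bounded in $L^2(\mathbb Q)$. Truncating $Y/a$ and using Step 2, we see that the expected true cost is at least $\mathbb E_{\mathbb Q}Y-o(a)$.

Let $\bar\vartheta,\bar\xi$ be the conditional means under $\mathbb Q$, and put $\bar x:=\hat x+(\bar\vartheta,0)$. Then

$$\mathbb E_{\mathbb Q}Y=\mathbb E_{\mathbb Q}\int_0^{t_*}\big(\ell(\bar x,u)+\nu^2\operatorname{tr}Q_\theta\Pi_{\theta\theta}\big)dt.\tag{17}$$

*Step 4: the conditional mean nearly solves (4).* Projecting (16) on the observation filtration shows that $\bar\vartheta-A_\theta A_L^{-1}\bar\xi-\int\alpha\bar\vartheta\,dt$ is a martingale in that filtration. Its second moment is $O(a^2)$. So on $[0,t_*]$ the defect $d\bar x-(A\bar x+Bu)dt$ is a sum of:

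- the drift $f(\hat x)-A\hat x+(g(\hat x)-B)u$, of $L^2$ norm $O(\delta\sqrt a)$;
- the drift $L(\Phi\vartheta+C\xi)$, of $L^2$ norm $O_P(a)$;
- the drift $\alpha\bar\vartheta$, of $L^1$ norm $O_P(a)$;
- differentials of martingales with second moment $O(a^2)$;
- the term $A_\theta A_L^{-1}d\bar\xi$, where $\|\bar\xi\|=O_P(a)$.

Let $\eta$ be the response of the Hurwitz matrix $A-BD$ to this defect. Young's inequality, the Itô isometry and an integration by parts give $\|\eta\|=o_P(\sqrt a)$. The pair $(\bar x-\eta,\ u+D\eta)$ solves (4) exactly.

There are thus events of $\mathbb Q$-probability at least $\lambda-o(1)$ on which $t_*=T$ and the hypothesis of Lemma 2 holds uniformly. Applying that lemma pathwise, (15) and (17) give $\mathbb E_{\mathbb Q}Y\ge a(\lambda^2\Gamma_K-o(1))$. Let $\lambda\to1$. ∎

**Lemma 2.** *Along a sequence $a\to0$, let deterministic signals $(\bar x,u)$ be within $o(\sqrt a)$, in $L^2(0,T)$, of solutions $(X,U)$ of (4). Let $(\bar z,u)$ drive (3) from $\Xi(0)=0$, and let $\mathsf P$ solve (14) from $\mathsf P(t_1)=0$, with $t_1$ fixed. Then*

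$$\liminf\ a^{-1}\Big(\int_0^T\ell(\bar x,u)\,dt+\nu^2\int_{t_1}^T\operatorname{tr}Q_\theta\mathsf P\,dt\Big)\ge\Gamma_K.$$

*Proof.* We may assume the expression converges to a finite limit. Use the time $\tau=a(t-t_1)\in[0,K]$, divide all signals by $a$, and put $P=a\mathsf P$. Then $X$, $R^{1/2}U$ and $\Xi$ are bounded in $L^2$. Driving (3) by $(Z,U)$ instead of $(\bar z,u)$ changes $\Xi,\alpha,\Phi$ by $o(1)$ in $L^2$, which affects none of the limits below.

In (3)–(4) the time derivatives now carry a factor $a$. Along a subsequence, $(X,U)$ therefore converges in distributions to some $v\in L^2(0,K;\mathcal E)$, by (H3). Also $\alpha\rightharpoonup\alpha_v$ and $\Phi\rightharpoonup\Phi_v$ in $L^2$. As measures on $[0,K]$,

$$(\ell,\Phi^T\Phi)\,d\tau\ \rightharpoonup\ \big(\ell(v),\Phi_v^T\Phi_v\big)d\tau+\mu.$$

We claim that $\mu$ takes its values in $\mathcal K$ on $(0,K)$. Let $\psi$ be a linear form that is nonnegative on $\mathcal K$. Then $\mathcal Q:=\psi(\ell,\Phi^T\Phi)$ is a quadratic form in $(X,R^{1/2}U,\Xi)$ whose mean on every tone is nonnegative. By Plancherel's theorem, $\int\mathcal Q\ge0$ on every solution of (3)–(4) in $L^2(\mathbb R)$.

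Take $\chi\in C_c^\infty(0,K)$ and a smooth $w$ with values in $\mathcal E$. The function

$$\chi\cdot\big((X,U,\Xi)-(w,\Xi_w)\big)\tag{18}$$

solves (3)–(4) up to a forcing that is $O(a)$ in $L^2$. Using the Hurwitz matrices $A-BD$ and $A_L$, as in Step 4 above, we correct it by $O(a)$ into an exact solution in $L^2(\mathbb R)$. Passing to the limit gives

$$\int\chi^2\,\mathcal Q(v-w)\,d\tau+\int\chi^2\,\psi(d\mu)\ge0.$$

Letting $w\to v$ shows that $\psi(\mu)$ is a nonnegative measure on $(0,K)$. The claim follows by separation of convex sets.

It remains to pass to the limit in the Riccati equation. Consider any coefficients $\alpha$ and $\mathcal I\succeq0$. Let $\Psi$ be the transition matrix of $\alpha$, and set $\mathcal T_\tau b:=\int_0^\tau\Psi(\tau,s)\Sigma^{1/2}b(s)\,ds$ for $b\in L^2$. The least-squares form of the Kalman filter expresses the solution starting from zero as

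$$P(\tau)=\mathcal T_\tau\Big(\mathrm{Id}+\int_0^\tau\mathcal T_s^*\,\mathcal I(s)\,\mathcal T_s\,ds\Big)^{-1}\mathcal T_\tau^*.$$

If $\alpha$ converges weakly in $L^2$, the norm-continuous maps $s\mapsto\mathcal T_s$ converge uniformly. If also $\mathcal I\,d\tau$ converges weakly as a measure, then $P(\tau)$ converges boundedly, outside the atoms of that measure. The limit depends only on the two weak limits. It ignores an atom at $0$, because $\mathcal T_0=0$.

Now average $v$ and $\mu|_{(0,K)}$ over the cells of finer and finer partitions. By the claim, this produces policies. Their coefficients have the same weak limits as the original sequence, apart from atoms at the endpoints, so $\int\operatorname{tr}Q_\theta P$ has the same limit. Their limiting excitation cost is no larger. Each of them costs at least $\Gamma_K$, which proves the lemma. ∎

**Lemma 3.** *One has $\liminf_{K\to\infty}\Gamma_K/K\ge\Gamma>0$.*

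*Proof.* The matrix $J:=P^{-1}$ satisfies

$$\dot J=\mathcal I-J\alpha_v-\alpha_v^TJ-J\Sigma J.\tag{19}$$

Hence, for some constants $b_1,b_2>0$,

$$\operatorname{tr}\dot J\le b_1\big(\ell(v)+c\big)-b_2(\operatorname{tr}J)^2.\tag{20}$$

Averaging (20) over a period and using $\operatorname{tr}P\ge1/\operatorname{tr}J$ gives $\Gamma>0$.

Let $\beta>\liminf\Gamma_K/K$ and $0<\eta<1$. For arbitrarily large $K$ there is a trajectory of cost at most $\beta K$. Call $j\in\{1,\dots,K\}$ *good* if the cost on $[j-1,j]$ is at most $M$. At most $\beta K/M$ integers are not good.

At good integers, $P(j)$ lies in a compact set of positive definite matrices depending only on $M$. Indeed, (20) bounds $J(j)$. Also $\operatorname{tr}Q_\theta P\le M$ somewhere in $[j-1,j]$, so Gronwall's lemma bounds $P(j)$. Partition this compact set into finitely many cells, say $N_1$, such that $P'\preceq(1+\eta')P$ for any $P,P'$ in one cell. The number $\eta'>0$ is chosen below and depends only on $\eta$ and $\beta$.

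Start at the first good integer and go to the last good integer in the same cell. Repeat from the next good integer. This gives at most $N_1$ disjoint intervals, of total length at least $K-\beta K/M-N_1$. Take $M$, and then $K$, large. One of the intervals, say $[j,j']$ with $j'>j$, then has mean cost at most $\beta+\eta$.

By Jensen's inequality, $\int_j^{j'}d\tau/\operatorname{tr}P$ has a positive lower bound depending only on $\beta$. So there are $b_3\in(0,1]$, depending only on $\beta$, and a function $\lambda(\tau)$ decreasing from $1+2\eta$ to $1+2\eta-b_3\eta$, such that $-\dot\lambda P\preceq\eta\Sigma$. Then $\lambda P$ is a supersolution of (6), because its defect is

$$\dot\lambda P+(\lambda-1)\Sigma+(\lambda^2-\lambda)P\mathcal IP\succeq0.$$

With $\eta'=b_3\eta/3$ we have $(\lambda P)(j')\preceq(\lambda P)(j)$.

Repeat the policy on $[j,j']$ periodically. By comparison, the iterates of the period map starting from $(\lambda P)(j)$ decrease to a fixed point. The resulting periodic solution is at most $(1+2\eta)P$, and it is positive definite since $\Sigma\succ0$. Thus $\Gamma\le(1+2\eta)(\beta+\eta)$. ∎

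## IV. Demodulation

We now prove the upper bound in Theorem 1. Fix a periodic policy and a periodic solution $P\succ0$ of (6). On each piece of the policy, approximate $(c,I)$ by a finite sum of tones with distinct frequencies. Below, $\eta$ denotes an error that tends to zero with this approximation. Define the excitation

$$(x^\circ,u^\circ)(t):=a\big(v(at)+\text{the sum at time }t\text{ of the current tones}\big).$$

Let $(x^*,u^*)$ solve (4) from $x^*(0)=0$, with $u^*=u^\circ-D(x^*-x^\circ)$. Drive (3) by $(z^*,u^*)$. The law is (7) together with

$$u=u^\circ-D(\hat x-x^\circ),\qquad L_\theta(t)=a^{-1}P(at)\,\Phi(t)^T,\tag{21}$$

where $u$ is projected on a ball centered at $0$ and contained in $\mathcal U$. The gain $L_\theta$ is bounded. It multiplies the innovation by the known waveform $\Phi$, which is synchronous demodulation.

**Lemma 4.** *For this law, $\limsup a^{-2}\mathcal J_\nu\le\langle\ell(v)+c+\operatorname{tr}Q_\theta P\rangle+\eta$.*

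*Proof.* The functions $\alpha/a$, $\Phi^T\Phi/a^2$ and $\ell(x^*,u^*)/a^2$ are bounded, and the transients after a change of piece decay exponentially in $t$. Their integrals over slow intervals of length at most one therefore converge, uniformly and up to $\eta$, to those of $\alpha_v$, $\mathcal I$ and $\ell(v)+c$.

*Step 1: a Gaussian approximation.* Let $de=A_Le\,dt+\sigma_z\,dW-L\,dV$, with an independent initial value $e(0)\sim\mathcal N(0,S)$. This process is stationary. Starting from zero, put

$$d\beta_1:=A_\theta e\,dt+\sigma_\theta\,dW,\qquad d\beta_2:=Ce\,dt+dV.$$

By (2) and $L=SC^T$, the matrices $\mathbb E[\beta_ie^T]$ solve homogeneous linear equations, so they vanish. Thus $(\beta_1,\beta_2)(t)$ is independent of $e(t)$, and hence of its own later increments. It follows that $\beta_1$ and $\beta_2$ are independent Brownian motions in their own filtration, with covariances $\Sigma$ and $\mathrm{Id}$.

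Define the centered Gaussian process

$$d\vartheta=(\alpha-L_\theta\Phi)\vartheta\,dt+\nu(d\beta_1-L_\theta\,d\beta_2),\qquad\vartheta(0)=0.$$

Its averaged drift matrix in slow time is $\alpha_v-P\mathcal I$, up to $\eta$. This periodic system is exponentially stable: by (19), the form $p^TJp$ has derivative $-p^T(\mathcal I+J\Sigma J)p$ along it.

Transition matrices over bounded intervals are continuous under the convergence of coefficients described above. So for small $\eta$ and $a$, the transition matrix of $\alpha-L_\theta\Phi$ is $O(e^{-ba(t-s)})$ for some $b>0$.

The same averaging applies, uniformly in time, to the Lyapunov equation for $a^{-2}\operatorname{Cov}\vartheta$. The averaged equation has forcing $\Sigma+P\mathcal IP$, and $P$ solves it. Consequently

$$\operatorname{Cov}\vartheta(t)\preceq a^2\big(P(at)+(\eta+o(1))\mathrm{Id}\big).\tag{22}$$

*Step 2: the nonlinear terms.* The exponential martingale inequality, applied on unit intervals, gives the following bound. A stochastic convolution with decay rate $b'\le1$ and integrand bounded by $b''$ stays $O(\Lambda^{1/2}b''/\sqrt{b'})$ on $[0,T_\nu]$, outside an event of probability smaller than every power of $\nu$. We discard finitely many such events. In particular $|e|\lesssim\Lambda^{1/2}$ and $|\vartheta|\lesssim a\Lambda^{1/2}$.

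Stop when $|\tilde\theta|=a\Lambda$, or $|\zeta|=\nu\Lambda$, or $|\hat x-x^*|=\nu\Lambda^2$. Until then the projection in (21) is inactive, and (9) gives $|r_i|\lesssim a\nu\Lambda^3$. Both $\iota$ and $\tilde\theta$ have drift $O(\nu\Lambda)$ and diffusion coefficient $O(\nu)$. The third equation of (8), and then the second, give

$$|\zeta-\nu e|\lesssim\nu\Lambda^{1/2}e^{-bt}+a\nu\Lambda^3,\qquad|\tilde\theta-\vartheta|\lesssim\nu\Lambda^3=o(a),$$

after decreasing $b$ if necessary. Finally,

$$d(\hat x-x^*)=(A-BD)(\hat x-x^*)dt+O(a^2)dt+O(1)\,d\iota,\tag{23}$$

so $|\hat x-x^*|\lesssim\nu\Lambda$. These bounds are strictly below the three thresholds for small $\nu$, so the stop never occurs.

Outside the discarded events, we thus have $x=x^*+(\vartheta,0)+o(a)$ and $u=u^*+o(a)$ uniformly. The discarded events contribute $o(a^2)$, since the running cost is bounded. As $\vartheta$ is centered, (22) gives the claim. ∎

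Taking the infimum over policies completes the proof of Theorem 1.

## V. Stationary and PWM-induced injection

### A. When the excitation can be stationary

Ordinary signal injection, with a fixed bias and a fixed waveform, corresponds to a constant policy.

**Theorem 2.** *Assume (H1)–(H3).*

*(i) If $\alpha_v=0$ on $\mathcal E$, which is the case when $k=m$, constant policies suffice in Definition 1. Moreover $\Gamma$ is the value of the convex program*

$$\Gamma=\inf_{(c,I)\in\mathcal K,\ I\succ0}\ c+\operatorname{tr}\Big(Q_\theta\,\Sigma^{1/2}\big(\Sigma^{1/2}I\Sigma^{1/2}\big)^{-1/2}\Sigma^{1/2}\Big).$$

*(ii) If $k=1$, constant policies suffice for any $m$.*

*(iii) There is a plant with $k=3$ and $\Gamma<\infty$ for which no constant policy admits a periodic solution of (6).*

*Proof.* (i) If $k=m$, then $\mathcal E=\{Z=0,\ U=0\}$ by dimension, so $\alpha_v=0$ and $\Phi_v=0$. Whenever $\alpha_v=0$, averaging (19) gives

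$$\langle\mathcal I\rangle=\langle J\Sigma J\rangle\succeq\langle J\rangle\Sigma\langle J\rangle.$$

By (5), the pair $(\langle\ell(v)+c\rangle,\langle\mathcal I\rangle)$ belongs to $\mathcal K$. Use it as a constant policy, with $v=0$. Its stationary solution satisfies $J_0\Sigma J_0=\langle\mathcal I\rangle$. The square root is operator monotone, so $J_0\succeq\langle J\rangle$, and hence $J_0^{-1}\preceq\langle P\rangle$. The cost has not increased. Solving for $J_0$ gives the formula, which is convex because $I\mapsto I^{-1/2}$ is operator convex.

(ii) Put $P_0:=\langle P^{-2}\rangle^{-1/2}\le\langle P\rangle$ and $w:=Pv$. Let $\langle\cdot\rangle'$ be the mean with weight $P_0^2/P^2$, so that $\langle\dot P\rangle'=0$. With $w':=w-\langle w\rangle'$, define

$$v_1:=\frac{\langle w\rangle'}{P_0},\qquad(c_1,I_1):=\frac1{P_0^2}\Big\langle P^2(c,I)+\big(\ell(w'),|\Phi_{w'}|^2\big)\Big\rangle'.$$

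This is a constant policy by (5). The weighted mean of (6) says that $P_0$ is a stationary solution for it. Its excitation cost is $\ell(v_1)+c_1=\langle\ell(v)+c\rangle$.

(iii) Take $\sigma=\mathrm{Id}$, the output $h=z_1\theta_1$, and the drift

$$\dot\theta_1=u_1+z_1\theta_2+z_2\theta_3,\quad\dot\theta_2=u_2,\quad\dot\theta_3=u_3,\quad\dot z_1=-z_1+u_4,\quad\dot z_2=-z_2+u_5.$$

Conditions (H1)–(H3) and (2) hold. Here $\Phi=(Z_1,0,0)$, and the only nonzero row of $\alpha$ is the first, equal to $(0,Z_1,Z_2)$.

For a constant policy, there is $p=(0,p_2,p_3)\ne0$ with $\alpha_vp=0$ and $\mathcal Ip=0$. By (19), $p^TJp$ strictly decreases, so no periodic solution exists.

Now alternate the biases $Z=(1,0)$ and $Z=(1,1)$, with no tones. The pair $(\alpha_v,\Phi_v)$ is observable over one period, so the solution of (6) starting from zero is bounded. Its values at multiples of the period increase to a fixed point. Hence $\Gamma<\infty$. ∎

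In (iii) the transfer matrices $G_\theta$ depend only on $\theta_1$, so no tone carries information on $\theta_2$ or $\theta_3$. The order $\nu^{4/3}$ is nevertheless reached, by moving the bias on the time scale $\nu^{-2/3}$.

### B. When PWM needs no external probe

Let $m=1$, which forces $k=1$. Write $q:=Q_\theta$, and let $\kappa$ be the supremum of $I/c$ over nonzero tones. If $\kappa>0$, Theorem 2 gives

$$\Gamma=3\Big(\frac{q^2\Sigma}{4\kappa}\Big)^{1/3}.\tag{24}$$

Suppose now that $R=0$ and that $g=B$ near $0$. The latter can be arranged by flow-box coordinates whenever $g(0)$ is not tangent to the manifold. Fix $u_m,\varepsilon_0>0$ and put $\varepsilon:=\varepsilon_0a$.

A *switched law* takes only the values $\pm u_m$, and commutes at most $2t/\varepsilon+4$ times in every interval of length $t$. This includes PWM of period $\varepsilon$ with any external probe. Define

$$\varrho:=\frac{\varepsilon_0^2u_m^2}{48},\qquad c_0:=\varrho\,B^TQB,\qquad I_0:=\varrho\,\big|\partial_\theta(h'g)(0)\big|^2.$$

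**Theorem 3.** *Assume (H1)–(H3), $m=1$, $R=0$ and $\kappa>0$. Over switched laws,*

$$\lim_{\nu\to0}\nu^{-4/3}\inf_u\mathcal J_\nu(u)=c_0+\min_{I\ge0}\Big(\frac I\kappa+q\sqrt{\frac{\Sigma}{I_0+I}}\Big).$$

*This value is approached by PWM with at most one added tone. The minimum is at $I=0$ if and only if*

$$4I_0^3\ge\kappa^2q^2\Sigma.\tag{25}$$

*In that case, PWM without any external probe is asymptotically optimal among all switched laws.*

*Proof. Lower bound.* Choose a row $b$ with $bB=1$. At high frequency a tone satisfies

$$X=\big(B+O(1/\omega)\big)\,bX,\qquad\Phi=\big(\partial_\theta(h'g)(0)+O(1/\omega)\big)\,bX.$$

In particular $(c_0,I_0)\in\mathcal K$. We show that, for switched inputs, Lemma 2 holds with $\mathcal K$ replaced by $(c_0,I_0)+\mathcal K$.

Let $(X',U')$ be the exact solution obtained from (18), written in the original units. Then $\|X'\|+\|U'-\chi u\|\lesssim\sqrt a$. For fixed large $\Omega$, let $s$ be the part of $bX'$ with frequencies $|\omega|>\Omega$. Plancherel's theorem gives

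$$\int\mathcal Q\,dt\ge\varrho^{-1}\psi(c_0,I_0)\,\|s\|^2-O(a/\Omega),\qquad\|\dot s-\chi u\|\lesssim\Omega\sqrt a.$$

Divide time into cells of length $\sqrt a$ and freeze $\chi$ on each cell. This changes the second bound by only $O(a)$. The commutations cut each cell into at most $(2+o(1))\sqrt a/\varepsilon$ intervals.

On an interval of length $l$, an affine function of slope $\pm\chi u_m$ has squared norm at least $\chi^2u_m^2l^3/12$. The function $s$ differs from a function of this form on each interval by $O(\Omega a)$ in total $L^2$ norm. By convexity, $\sum l^3\ge(1-o(1))\sqrt a\,\varepsilon^2/4$ in each cell. Hence

$$\|s\|^2\ge a\Big(\varrho\int\chi^2d\tau-o(1)\Big).$$

Let $a\to0$, then $\Omega\to\infty$, then $w\to v$. We obtain $\psi(\mu)\ge\psi(c_0,I_0)\,d\tau$ on $(0,K)$. So the policies built at the end of Lemma 2 take their pairs $(c,I)$ in $(c_0,I_0)+\mathcal K$.

Lemmas 1 and 3, and the proof of Theorem 2(i), apply unchanged to this convex subset of $\mathcal K$. Since $I\le\kappa c$ on $\mathcal K$, the lower bound follows.

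*Upper bound.* In the centered PWM of [1], a command $\bar u$ held over one period produces $u=\bar u+s_0(\bar u,t/\varepsilon)$. The zero-mean primitive $s_1$ of $s_0$ is Lipschitz and vanishes at the ends of the period. The function $s_1(0,\cdot)$ is a triangle wave of mean square $u_m^2/48$.

Take $v=0$ and one tone with nearly optimal $(c,I)$, or no tone if the minimum is at $I=0$. At the start of each period, let $\bar u$ be the value of the feedback (21), saturated at $\pm u_m/2$. Drive (3) by the $z$-component of

$$x^{**}:=x^*+\varepsilon Bs_1(0,t/\varepsilon).$$

The ripple adds $(c_0,I_0)$ to the averaged cost and information, and nothing to the average of $\alpha/a$.

Repeat the proof of Lemma 4 with $x^{**}$ in place of $x^*$. Only (23) needs a new argument. Before the stop, $\bar u=O(a)$. The continuous process $\check x:=\hat x-\varepsilon Bs_1(\bar u,t/\varepsilon)$ varies by $O(a^2\Lambda)$ over a period. Hence $\check x-x^*$ satisfies (23) with two more forcing terms. The first comes from sampling and is $O(a^2\Lambda)$. The second is $\varepsilon ABs_1$, whose primitive is $O(a^2)$. It follows that $\check x-x^*=O(\nu\Lambda)$, and so $\hat x-x^{**}=O(\nu\Lambda)$, as required.

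Finally, the function being minimized is convex in $I$, and (25) says that its derivative at $0$ is nonnegative. ∎

## VI. Example

Consider the plant of [1],

$$\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=u+d,\qquad h(x)=x_2+x_1x_3.$$

We take $d=\nu\dot W$ in place of the step disturbance used there, and $\ell=|x|^2$. With $z=(x_2,x_3)$, one finds

$$S=\begin{pmatrix}\sqrt2&1\\1&\sqrt2\end{pmatrix},\qquad\theta=x_1-\sqrt2\,x_2+x_3,\qquad\Sigma=q=1.$$

A tone of frequency $\omega$ has

$$\frac Ic=\frac{\omega^8}{(1+\omega^4)(1+\omega^2+\omega^4)}.$$

So $\kappa=1$, approached as $\omega\to\infty$. By (24), the optimal cost is $(3\cdot4^{-1/3}+o(1))\,\nu^{4/3}$.

Here $h'g=x_1$, so $c_0=I_0=\varrho$. Condition (25) becomes

$$\varepsilon\ \ge\ \frac{\sqrt{48}}{2^{1/3}}\,\frac{\nu^{2/3}}{u_m}\ \approx\ 5.50\,\frac{\nu^{2/3}}{u_m}.$$

At equality, the value in Theorem 3 equals $\Gamma$. PWM-induced injection is then asymptotically optimal among all laws, including those with an analog actuator.

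For the values $u_m=20$ and $\nu^2=10^{-9}$ of [1], the asymptotic formula places this threshold at a carrier frequency of about 3.6 kHz. The 1 kHz carrier of [1] lies on the side where an external probe does not lower the leading-order cost.

## Conclusion

Under (H1)–(H3), optimal output feedback at a manifold of indistinguishable equilibria reduces, for small noise, to a deterministic problem on $k\times k$ matrices. Planned excitation followed by demodulation is optimal to leading order, although in higher dimension the plan may have to vary slowly. For a single two-level input, (25) tells when the modulator already does all the useful probing. The results are local and give no rate of convergence. They do not cover hidden modes that oscillate or are unstable.
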